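# Re-Ranking Pre-trained Models: Near-Optimal Evidence Maximization over a Whole Model Hub

Claude

*Autonomous unpublished manuscript*

## Abstract

LogME ranks the pre-trained models (PTMs) in a hub by the evidence that each gives to the target labels. Ranking models one at a time can miss the best combination. There are exponentially many combinations, and the evidence of a combination is not concave in its hyper-parameters. We prove that the search is nevertheless tractable for *arbitrary features*, provided the labels follow the Bayesian linear model behind LogME.

(1) Whenever a sparse combination is far from optimal, some single PTM improves it substantially. Hence, with $n$ labels, $s$ relevant PTMs and signal-to-noise ratio at most $\kappa$, repeated re-ranking comes within $\tilde O((\kappa^2s^2/n)^{1/3})$ per label of both exhaustive search and the Bayes predictions. The hub size $M$ enters only through logarithms.

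(2) MacKay's equations can have a bad, locally optimal solution already for $M=O(\log n)$. Once a prescribed slack is added, *every* solution is within $\tilde O(M^2/n)$ of the global optimum, and one can be found in polynomial time.

Neither result needs incoherence, conditioning or identifiability assumptions. Both apply to general Gaussian variance component models.

## 1 Introduction

A model hub offers many PTMs for one target task. You et al. (2022) exploit a hub in two stages. They score each PTM by LogME, the maximized log evidence of a Bayesian linear head on its features. They then tune a target network towards the predictions of the top $K$ PTMs, a procedure called B-Tuning.

That paper sets aside a search over all combinations as too expensive and liable to over-fit. Its experiments also show what ranking can miss: the PTM with the lowest score belongs to the best triple of teachers. The authors leave open how to analyze such high-order interactions and how to choose $K$. Behind both questions lies a third: *can a procedure as simple as ranking be as good as trying every combination?*

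The usual theory does not answer this. Guarantees for greedy selection need a convex objective or well-conditioned features. The evidence is not concave, and the models in a hub may be nearly identical. The theory of evidence maximization mostly gives convergence to stationary points, with no control of their quality.

We answer the question within the model on which LogME is based. Our contributions are as follows.

1. **Interactions cannot hide from single models.** If a sparse combination falls short by $\Delta$ per label, one PTM recovers about $\Delta^2/(\kappa s)$, up to sampling error and logarithms (Theorem 1). So $K$ rounds of re-ranking compete with all $\binom MK$ subsets, and the bound gives a rule for $K$ (Theorem 2).
2. **Plain evidence maximization has traps.** Even when one PTM generates the labels, a hub of $O(\log n)$ models can have a local maximum that excludes it (Theorem 3).
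3. **A slack in MacKay's equations removes all bad solutions** (Theorem 4). This needs no sparsity and allows an enormous signal-to-noise ratio. With enough outputs no slack is needed, and the error is $\tilde O(M/n)$ (Theorem 5).

The results concern the evidence and the teacher's predictions on the training inputs, which are the predictions that B-Tuning uses. We do not analyze the subsequent nonlinear tuning.

Section 2 reviews related work. Section 3 describes the model and the algorithms, Section 4 states the theorems, and Section 5 concludes. All proofs are in the appendices.

## 2 Related Work

### 2.1 Ranking and combining pre-trained models

Kim et al. (2016) selected representations by their evidence and built ensembles greedily. Greedy evidence maximization also appears in Tipping and Faul (2003) and Duvenaud et al. (2013). The greedy idea is therefore not ours, but these works do not bound the distance to the best combination. Agostinelli et al. (2022) study scores for ensembles empirically. Gao et al. (2026) analyze averages of predictors that were trained independently of the target sample, whereas our heads are fitted to that sample.

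### 2.2 Evidence maximization with several hyper-parameters

The evidence framework of MacKay (1992) leads to the likelihood of a variance component model (Harville, 1977). You et al. (2022) give a condition for MacKay's update to have a fixed point for one PTM. For several components, Zhou et al. (2019), Balaji et al. (2026) and Ollila et al. (2026) prove ascent or stationarity results.

Less is known about the quality of the solutions. Xiao and Slock (2026) describe stationary points for rank-one components in a large-system limit. The closest guarantee is that of Zwiernik et al. (2017) for hill climbing in linear covariance models. It needs a number of independent copies of the data vector proportional to its dimension. We have one copy. We know of no earlier polynomial-time guarantee of near-global optimality in this setting for arbitrary components.

Our slack corresponds to the boundary-avoiding penalty of Chung et al. (2013), used with a much larger coefficient. The key inequality for Theorem 4 is a perturbed form of the weak quasi-convexity of Hardt et al. (2018).

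### 2.3 Greedy selection

Algorithm 1 has the form of a relaxed greedy, or Frank–Wolfe, method. Its classical analysis uses convexity (Barron et al., 2008; Jaggi, 2013). Analyses through weak submodularity use restricted eigenvalues or restricted strong concavity (Das and Kempe, 2011; Elenberg et al., 2018). Neither property holds here. Oracle inequalities for multiple kernel learning (Koltchinskii and Yuan, 2010) pay for the complexity of each active kernel. Our bounds have no such term.

## 3 Combining Pre-Trained Models

### 3.1 The evidence of a combination

PTM $k\in\{1,\dots,M\}$ gives a fixed feature matrix $F_k\in\mathbb R^{n\times D_k}$. Let $G_k=F_kF_k^T$, scaled so that $\operatorname{tr}G_k\le n$. *Nothing else is assumed about the features.* The joint linear model is
$$y=\sum_kF_kw_k+\text{noise},\qquad w_k\sim\mathcal N(0,\theta_kI),\qquad\text{noise}\sim\mathcal N(0,I),$$
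with all terms independent. The weight $\theta_k\ge0$ is the reciprocal of LogME's precision $\alpha_k$, and $\theta_k=0$ removes PTM $k$. Put
$$\Sigma(\theta)=I+\sum_k\theta_kG_k,\qquad L(\theta)=\log\det\Sigma(\theta)+y^T\Sigma(\theta)^{-1}y .$$
The log evidence per label is $\mathcal L(\theta)=-\frac1{2n}L(\theta)-\frac12\log2\pi$. The posterior mean of head $k$ is $m_k=\theta_kF_k^T\Sigma(\theta)^{-1}y$. The combined teacher predicts
$$\mu(\theta)=\sum_kF_km_k=y-\Sigma(\theta)^{-1}y .$$

If the noise variance is only known to be at least one, add $G=I$ to the hub; $\mu$ then includes the fitted excess noise. For $C$ outputs with shared weights, stack them and replace $G_k$ by $I_C\otimes G_k$. In that case $n$ counts all scalar labels.

**Standing assumption.** $y\sim\mathcal N(0,\Sigma(\theta^*))$ for an unknown $\theta^*$.

### 3.2 How to measure the quality of a combination?

For a set $T$ of weight vectors containing $\theta^*$, define
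$$\Delta(\theta)=\mathcal L(\theta^*)-\mathcal L(\theta),\qquad
\operatorname{Reg}_T(\theta)=\Big(\max_T\mathcal L-\mathcal L(\theta)\Big)+\frac1n\|\mu(\theta)-\mu(\theta^*)\|^2 .$$
The first term of the regret compares $\theta$ with exhaustive search. The expectation of the second is the excess risk over the Bayes estimator of $\sum_kF_kw_k$.

For $\kappa\ge1$ we use two sets:
$$\Theta_K=\Big\{\theta\ge0:\ \sum_k\theta_k\le\kappa,\ \text{at most $K$ entries are nonzero}\Big\},\qquad \Omega=[0,\kappa]^M .$$
Fix $\delta\in(0,1)$ and write $\ell=\log(8nM\kappa/\delta)$. The notation $\tilde O$ hides powers of $\ell$. The constants $c,c_0,c_1,c_2$ are absolute, and $c$ may change from line to line.

### 3.3 Re-ranking

A single ranking cannot have small regret in general. If the hub holds $M-1$ copies of a strong model and one weaker, complementary model, the top $K<M$ are all copies. The natural repair is to rank again after each choice.

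Let $v_0=0$ and $v_k=\kappa e_k$. The best gain available from one PTM is
$$\Gamma(\theta)=\max_{0\le k\le M}\ \max_{0\le a\le1}\ \mathcal L\big((1-a)\theta+av_k\big)-\mathcal L(\theta).$$

> **Algorithm 1 (Re-ranking).** Start at $\theta=0$ and repeat $K$ times:
> 1. For each $k$, maximize $\mathcal L((1-a)\theta+av_k)$ over $a\in[0,1]$ to within $1/n$, including $a=0$ among the trials.
> 2. Move to the best point found.
> 3. Optionally, refit the nonzero weights within $\Theta_K$ by any method that does not lower $\mathcal L$.

As with LogME, scoring a PTM takes one diagonalization and a scalar search. Since $|dL/da|\le\kappa n(n+\|y\|^2)$, a grid of polynomial size suffices.

### 3.4 MacKay's equations with slack

Let $\gamma_k=\theta_k\operatorname{tr}(\Sigma(\theta)^{-1}G_k)$ be the effective number of parameters of PTM $k$. Set
$$r_k(\theta)=\gamma_k-\alpha_k\|m_k\|^2=\theta_k\,\partial_kL(\theta).$$
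MacKay's equations are $r_k=0$. We call $\theta\in(0,\kappa]^M$ **$\lambda$-balanced** if, for every $k$,
$$r_k(\theta)\le3\lambda,\qquad\text{and}\qquad r_k(\theta)\ge\lambda\ \text{ unless }\theta_k=\kappa .$$
In particular, every constrained stationary point of $\mathcal L(\theta)+\frac\lambda n\sum_k\log\theta_k$ is $\lambda$-balanced.

> **Algorithm 2 (Balancing).** Start at $\theta=(\kappa,\dots,\kappa)$. Put $L_0=n+L(\theta)$ and $h=\frac12\min(1,\lambda/L_0)$. While $\theta$ is not $\lambda$-balanced, pick a violating $k$. Multiply $\theta_k$ by $e^{-h}$ if $r_k>3\lambda$, and by $e^h$ otherwise.

## 4 Theoretical Analyses

### 4.1 High-order interactions in large hubs

For arbitrary labels, purely high-order interactions exist. Split the examples into nine equal blocks, numbered $0,\dots,8$. For $k=1,\dots,8$, let $G_k$ be the coordinate projection onto blocks $0$ and $k$. Let $y$ equal $0$ on block $0$ and $\sqrt2$ elsewhere. Then
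$$L(te_k)-L(0)=\tfrac{2n}9\Big(\log(1+t)-\tfrac t{1+t}\Big)\ge0,\qquad L(\mathbf 1)-L(0)=\tfrac n9(\log9+8\log2-8)<0 .$$
No PTM helps alone at any weight, yet the eight together help by a constant per label. Our first theorem says that labels drawn from the model do not behave like this, whatever the features.

**Theorem 1.** *Let $1\le s\le K\le n$ and $\theta^*\in\Theta_s$. With probability at least $1-\delta$, simultaneously for all $\theta\in\Theta_K$,*
$$\Delta(\theta)\le c\sqrt{\kappa s\ell^3\Big(\Gamma(\theta)+\frac{K\ell^2}n\Big)} .$$

The proof is in Appendix B. Because the bound is uniform, it applies along the path of any adaptive search.

**Theorem 2.** *Under the same assumptions, with probability at least $1-\delta$, the output $\hat\theta$ of Algorithm 1 satisfies*
$$\operatorname{Reg}_{\Theta_K}(\hat\theta)\le c\,\ell^3\Big(\frac{\kappa s}K+\sqrt{\frac{\kappa sK}n}\Big).$$
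*If $(\kappa s)^2\le n$, the choice $K=\lceil(\kappa sn)^{1/3}\rceil$ gives regret at most $c\,\ell^3(\kappa^2s^2/n)^{1/3}$.*

The proof is in Appendix C. The first term falls with the number of teachers and the second rises with it, which gives the stated choice of $K$. The hub may be far larger than the data set.

For comparison, inequality (6) below gives regret $O(s\ell/n)$ for global maximization over all $\binom Ms$ subsets. Re-ranking has a slower rate, but needs only $K(M+1)$ scalar searches.

### 4.2 Quality of stationary points

For a small hub one would rather fit all the weights together. Write
$$\Sigma_*=\Sigma(\theta^*),\qquad y=\Sigma_*^{1/2}g,\qquad B=\Sigma_*^{1/2}\Sigma(\theta)^{-1}\Sigma_*^{1/2},$$
so that $g$ is standard normal. Differentiation gives
$$Z(\theta):=\langle\nabla L(\theta),\theta-\theta^*\rangle=g^TB(B-I)g-\operatorname{tr}(B-I).\tag{1}$$
Thus $\mathbb EZ(\theta)=\|B-I\|_F^2$, and the *expected* evidence has no false stationary point. The observed evidence can behave very differently.

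**Theorem 3.** *For all large $n$ there is a hub of $M=O(\log n)$ models, including $G=I$, and a $\theta^*$ supported on PTM $1$, with the following property. With probability tending to one, $\mathcal L$ has a local maximum $\theta$ on $[0,\infty)^M$ with $\theta_1=0$ and $\Delta(\theta)\ge0.02$. Both $\theta$ and $\theta^*$ lie in $[0,n^2]^M$.*

The proof is in Appendix D. Among exponentially many combinations of irrelevant models, one happens to leave almost no residual in a direction where the relevant model has huge variance. The gradient then rejects the relevant model.

Re-ranking escapes because a finite step pays only a logarithmic price for such a direction. The slack is a second way to pay that price.

**Theorem 4.** *Let $\theta^*\in\Omega$ and $\lambda\ge c_0M\ell$. With probability at least $1-\delta$, every $\lambda$-balanced $\theta$ satisfies*
$$\operatorname{Reg}_\Omega(\theta)\le c\,\ell\lambda M/n,$$
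*and Algorithm 2 finds such a point in $O(n^2)$ steps. For $\lambda=c_0M\ell$ the regret is $O(M^2\ell^2/n)$.*

The proof is in Appendix E. The bound depends on $\kappa$ only through $\log\kappa$. Being balanced is easy to check, so under the model it certifies near-global optimality for the output of any optimizer.

With many outputs, the accident behind Theorem 3 would have to occur for all of them at once.

**Theorem 5.** *Let $\theta^*\in\Omega$, and suppose that $C\ge c_0M\ell$ outputs share their weights. With probability at least $1-\delta$, every $\theta\in\Omega$ such that $\langle\nabla\mathcal L(\theta),\theta'-\theta\rangle\le0$ for all $\theta'\in\Omega$ satisfies*
$$\operatorname{Reg}_\Omega(\theta)\le cM\ell^2/n.$$

The proof is in Appendix F. Up to logarithms, this is the usual parametric rate for $M$ unknowns.

## 5 Conclusions

Under the Bayesian linear model, a whole hub can be exploited in polynomial time with no structural condition on its features. Re-ranking captures high-order interactions in large hubs. A slack in MacKay's equations makes every solution nearly optimal in small ones.

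Some assumption on the labels is necessary for Theorem 1, as the nine-block example shows. We have treated Gaussian labels, which describe one-hot labels only approximately. We have not shown that the exponent $1/3$ is optimal for efficient algorithms, or that the rate $\tilde O(M/n)$ can be reached efficiently with one output. Prediction at new inputs also remains open.

## References

- A. Agostinelli, J. Uijlings, T. Mensink, V. Ferrari. Transferability metrics for selecting source model ensembles. *CVPR*, 2022.
- R. Balaji, K.-L. Chen, D. Cabric, B. Rao. Sparse Bayesian learning algorithms revisited. arXiv:2604.02513, 2026.
- A. Barron, A. Cohen, W. Dahmen, R. DeVore. Approximation and learning by greedy algorithms. *Ann. Statist.*, 2008.
- A. Barron, T. Cover. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 1991.
- Y. Chung, S. Rabe-Hesketh, V. Dorie, A. Gelman, J. Liu. A nondegenerate penalized likelihood estimator for variance parameters in multilevel models. *Psychometrika*, 2013.
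- A. Das, D. Kempe. Submodular meets spectral. *ICML*, 2011.
- D. Duvenaud, J. Lloyd, R. Grosse, J. Tenenbaum, Z. Ghahramani. Structure discovery in nonparametric regression through compositional kernel search. *ICML*, 2013.
- E. Elenberg, R. Khanna, A. Dimakis, S. Negahban. Restricted strong convexity implies weak submodularity. *Ann. Statist.*, 2018.
- Z. Gao, B. He, Y. Yang. Combining pre-trained models via localized model averaging. arXiv:2605.13421, 2026.
- M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. *JMLR*, 2018.
- D. Harville. Maximum likelihood approaches to variance component estimation and to related problems. *JASA*, 1977.
- M. Jaggi. Revisiting Frank–Wolfe. *ICML*, 2013.
- Y.-D. Kim, T. Jang, B. Han, S. Choi. Learning to select pre-trained deep representations with Bayesian evidence framework. *CVPR*, 2016.
- V. Koltchinskii, M. Yuan. Sparsity in multiple kernel learning. *Ann. Statist.*, 2010.
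- B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- D. MacKay. Bayesian interpolation. *Neural Computation*, 1992.
- E. Ollila, M. Esfandiari, D. Palomar, X. Wang. Efficient SCA algorithms for sparse Bayesian learning. arXiv:2610.34888, 2026.
- M. Tipping, A. Faul. Fast marginal likelihood maximisation for sparse Bayesian models. *AISTATS*, 2003.
- F. Xiao, D. Slock. Large-system analysis of sparse Bayesian learning. arXiv:2609.06560, 2026.
- K. You, Y. Liu, Z. Zhang, J. Wang, M. I. Jordan, M. Long. Ranking and tuning pre-trained models: A new paradigm for exploiting model hubs. *JMLR*, 2022.
- H. Zhou, L. Hu, J. Zhou, K. Lange. MM algorithms for variance components models. *J. Comput. Graph. Statist.*, 2019.
- P. Zwiernik, C. Uhler, D. Richards. Maximum likelihood estimation for linear Gaussian covariance models. *JRSS B*, 2017.

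## Appendix A. Common Tools

We have $\ell>2$ and $I\preceq\Sigma(\theta)\preceq e^{\ell-1}I$ on $\Omega\supseteq\Theta_K$.

**Two inequalities.** For independent standard normal $\xi_i$ and real $a_i$,
$$\mathbb P\Big(\sum_ia_i(\xi_i^2-1)>2\|a\|_2\sqrt x+2\|a\|_\infty x\Big)\le e^{-x}.\tag{2}$$
This is Lemma 1 of Laurent and Massart (2000). Its proof uses only $\log\mathbb Ee^{t(\xi^2-1)}\le t^2/(1-2|t|)$ for $|t|<1/2$, so it covers coefficients of either sign.

Next,
$$b-1-\log b\le\ell\,(b-1)^2\qquad\text{for }b\ge e^{1/2-\ell}.\tag{3}$$
For $b\ge1$ the left side is at most $(b-1)^2/2$. For $b<1$ it equals $\sum_{j\ge2}(1-b)^j/j\le(1-b)^2(\frac12+\log\frac1b)$.

**From evidence to prediction.** Fix $\theta$. Let $b_i\ge e^{1-\ell}$ be the eigenvalues of $B$, and let $g_i$ be the coordinates of $g$ in an eigenbasis. Then
$$2n\Delta(\theta)=\sum_i\big((b_i-1)g_i^2-\log b_i\big).\tag{4}$$
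The next lemma adapts the standard Hellinger affinity argument (Barron and Cover, 1991).

**Lemma 6.** *For fixed $\theta$, with probability at least $1-e^{-x}$,*
$$\|\mu(\theta)-\mu(\theta^*)\|^2\le8n\Delta(\theta)+16x.\tag{5}$$

*Proof.* Put $P=\Sigma(\theta)^{-1}$ and $P_*=\Sigma_*^{-1}$. Since $P+P_*\preceq2I$, the left side is at most
$$U:=2y^T(P-P_*)(P+P_*)^{-1}(P-P_*)y=2\sum_i\frac{(b_i-1)^2}{b_i+1}g_i^2 .$$
By (4),
$$\mathbb E\,e^{U/16-n\Delta/2}=\prod_ib_i^{1/4}\Big(\frac{b_i+1}2-\frac{(b_i-1)^2}{4(b_i+1)}\Big)^{-1/2}.$$
Each bracket is at least $\sqrt{b_i}$, because $(\sqrt b+1)^2\le2(b+1)$. So the expectation is at most one, and Markov's inequality gives (5). ∎

**One global event.** By (2), the squared norm of a centered Gaussian vector exceeds $5\ell$ times its mean with probability at most $e^{-\ell}\le\delta/8$. Let $\mathcal E$ be the event that this happens for none of $y$, $g$ and, in Appendix B, the stacked vector $(y_k)_k$. Then $\mathbb P(\mathcal E)\ge1-\delta/2$.

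**Discretization.** Take $(T,N)=(\Theta_K,K)$ or $(\Omega,M)$. Put $\rho(\theta)=\max(1,\|B\|)$. On $\mathcal E$, the functions $L$, $Z$, $\rho$ and $\|\mu(\cdot)-\mu(\theta^*)\|^2$ are $e^{c\ell}$-Lipschitz on $\Omega$ in the maximum norm. Indeed, all the matrices and vectors that define them have norm at most $e^{c\ell}$.

Round each coordinate down to a multiple of $e^{-c_1\ell}$, with $c_1$ so large that these functions change by at most $1/100$. Then $2n\Gamma$ changes by at most $2/100$. The resulting grid lies in $T$ and has at most $e^{(c_1+2)N\ell}$ points.

From now on $x=c_2N\ell$. We take $c_2$ so large that a union bound over $100\ell$ events of probability $e^{-x}$ per grid point costs at most $\delta/2$.

In particular, (5) holds throughout $T$ with $17x$ in place of $16x$. Its left side is nonnegative, so $\max_T\mathcal L\le\mathcal L(\theta^*)+cx/n$. Therefore
$$\operatorname{Reg}_T(\theta)\le9\Delta(\theta)+cN\ell/n\qquad\text{for all }\theta\in T.\tag{6}$$

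## Appendix B. Proof of Theorem 1

Write $\theta^*=\sum_{k\in S}\pi_kv_k$, where $\pi_k>0$, $\sum_k\pi_k=1$ and $|S|\le s+1\le2s$. Sums over $k$ below run over $S$.

Since $\Sigma_*=\sum_k\pi_k\Sigma(v_k)$, we can write $y=\sum_ky_k$ with independent $y_k\sim\mathcal N(0,\pi_k\Sigma(v_k))$. As $\operatorname{tr}\Sigma_*\le2\kappa n$, on $\mathcal E$ we have
$$\|y\|^2\le10\kappa\ell n,\qquad\sum_k\|y_k\|^2\le10\kappa\ell n.\tag{7}$$

Fix a grid point $\theta$ and a step size $0<\eta\le1/(24\ell)$. Put $u=\Sigma(\theta)^{-1/2}y$ and $u_k=\Sigma(\theta)^{-1/2}y_k$, and let $P_k$ be the covariance of $u_k$. Then
$$\pi_ke^{1-\ell}I\preceq P_k\preceq e^{\ell-1}I,\qquad\sum_k\operatorname{tr}P_k\le2\kappa n,\qquad\|u_k\|\le\|y_k\|.$$
Define the truncated covariances
$$Q_k=P_k(I+\eta P_k)^{-1},\qquad Q=\sum_kQ_k .$$
The eigenvalues $q_i$ of $Q$ satisfy $e^{1/2-\ell}\le e^{1-\ell}/(1+\eta)\le q_i\le2s/\eta$.

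**Step 1: add up the gains of single PTMs.** The point $\theta^{(k)}=(\theta+\eta\pi_kv_k)/(1+\eta\pi_k)$ is a candidate in $\Gamma(\theta)$. After whitening by $\Sigma(\theta)$, its covariance is $(I+\eta P_k)/(1+\eta\pi_k)$. Using $(I+\eta P_k)^{-1}=I-\eta Q_k$, we get
$$2n\Gamma\ge L(\theta)-L(\theta^{(k)})\ge\eta\,u^TQ_ku-\eta\pi_k\|u\|^2-\log\det(I+\eta P_k)+n\log(1+\eta\pi_k).$$
Applying (3) to the eigenvalues of $(I+\eta P_k)^{-1}$ gives
$$\log\det(I+\eta P_k)\le\eta\operatorname{tr}Q_k+\ell\eta^2\operatorname{tr}Q_k^2 .$$
From $Q_k\preceq Q$ and $Q_k\preceq I/\eta$ we obtain $Q_k^{-1}\succeq\frac12(Q^{-1}+\eta I)$. Hence $Q_k\preceq2Q(I+\eta Q)^{-1}$, and
$$\sum_k\operatorname{tr}Q_k^2\le2\operatorname{tr}\big(Q^2(I+\eta Q)^{-1}\big).$$
Sum over $k$, divide by $\eta$, and use $\log(1+t)\ge t-t^2/2$:
$$\frac{4sn\Gamma}\eta\ge u^T(Q-I)u-\operatorname{tr}(Q-I)-2\ell\eta\sum_i\frac{q_i^2}{1+\eta q_i}-\frac{\eta n}2.\tag{8}$$

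**Step 2: view the labels as a shifted sample from $\mathcal N(0,Q)$.** Note that $P_k-Q_k=\eta P_kQ_k\succeq0$. On an enlarged probability space, write $u_k=a_k+h_k$, where
$$a_k\sim\mathcal N(0,Q_k),\qquad h_k\sim\mathcal N(0,P_k-Q_k)$$
are all independent. Put $h=\sum_kh_k$, $z=Q^{-1/2}h$ and $\xi=Q^{-1/2}\sum_ka_k$. Then $u=Q^{1/2}(\xi+z)$, and $\xi$ is standard normal and independent of $z$.

Gaussian conditioning gives $h_k=\eta Q_ku_k+Q_k^{1/2}\zeta_k$, with independent $\zeta_k\sim\mathcal N(0,\eta Q_k)$. Since $\eta Q_k\preceq I$,
$$\|z\|^2=\max_w\,(2w^Th-w^TQw)\le\sum_kh_k^TQ_k^{-1}h_k\le2\eta\sum_k\|u_k\|^2+2\sum_k\|\zeta_k\|^2 .$$
The covariance of the stacked vector $(\zeta_k)_k$ has norm at most $1$ and trace at most $2\eta\kappa n$. By (2) and (7), on $\mathcal E$ and outside an event of probability $e^{-x}$,
$$\|z\|^2\le c(\eta\kappa\ell n+x).\tag{9}$$

**Step 3: bound the evidence gap.** Let $p(u)$ and $p(u\mid h)$ be the marginal and conditional densities of $u$. The ratio $p(u)/p(u\mid h)$ has mean one, so it is at most $e^x$ outside an event of probability $e^{-x}$. Taking logarithms,
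$$2n\Delta(\theta)\le\|u\|^2-\|\xi\|^2-\log\det Q+2x.\tag{10}$$

Work in an eigenbasis of $Q$, and let $U_i=\sqrt{q_i}(\xi_i+z_i)$ be the coordinates of $u$. With $\varepsilon=1/(2\ell)$, define
$$W_i=(q_i-1)(U_i^2-1)-\frac{2\ell\eta q_i^2}{1+\eta q_i}-\varepsilon\,(U_i^2-\xi_i^2-\log q_i).$$
Inequalities (8) and (10) give
$$\frac{4sn\Gamma}\eta-\frac{n\Delta}\ell\ge\sum_iW_i-\frac{\eta n}2-x.\tag{11}$$
We bound the sum from below conditionally on $z$, which makes the $W_i$ independent.

**Step 4: large eigenvalues.** Suppose $q_i>4$, and drop the index. Since $q-1-\varepsilon\ge q/2$,
$$W\ge\frac{q^2}2(\xi+z)^2-R,\qquad R=q+\frac{2\ell\eta q^2}{1+\eta q}.$$
Put $\tau=\eta/(18s\ell)$. We have $R\le q^2/4+q^2/12=q^2/3$, and also $R\le3\ell q\le1/(3\tau)$. Thus
$$\tau R\le\tfrac13\min(\tau q^2,1)\le\tfrac12\log(1+\tau q^2).$$
For every shift $z$, we have $\mathbb E\,e^{-\tau q^2(\xi+z)^2/2}\le(1+\tau q^2)^{-1/2}$. Therefore $\mathbb E\,e^{-\tau W}\le1$. Outside an event of probability $e^{-x}$,
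$$\sum_{q_i>4}W_i\ge-18s\ell x/\eta.\tag{12}$$

**Step 5: small eigenvalues.** Suppose $q_i\le4$. Expanding the square gives the identity
$$W+\frac{2\ell\eta q^2}{1+\eta q}=\big[(q-1)^2-\varepsilon(q-1-\log q)\big]+(q-\varepsilon)(q-1)(\xi^2-1)+q(q-1-\varepsilon)(2\xi z+z^2).$$
Let $V=\sum_{q_i\le4}(q_i-1)^2$, and sum the three terms on the right over these indices.

- By (3), the first sum is at least $V/2$.
- By (2), the second is at least $-8\sqrt{Vx}-24x\ge-V/2-56x$, outside an event of probability $e^{-x}$.
- Since $|q(q-1-\varepsilon)|\le12$, the third is at least $-24\|z\|\sqrt{2x}-12\|z\|^2$, outside an event of probability $e^{-x}$.

The extra term on the left is at most $32\ell\eta$ per index. Together with (9),
$$\sum_{q_i\le4}W_i\ge-c(\eta\kappa\ell n+x).\tag{13}$$

**Step 6: choose the step size.** Combining (11)–(13) with $x=c_2K\ell$ gives
$$\Delta(\theta)\le c\,\ell\Big(\frac s\eta\,\bar\Gamma+\eta\kappa\ell\Big),\qquad\bar\Gamma=\Gamma(\theta)+\frac{K\ell^2}n.\tag{14}$$
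Take a union bound over the grid and over $\eta=2^{-j}/(24\ell)$ for integers $0\le j\le2\ell$. By Appendix A, (14) then holds for all these $\eta$ and all $\theta\in\Theta_K$.

Let $\eta_*=\sqrt{s\bar\Gamma/(\kappa\ell)}$, which is at least $(\kappa n)^{-1/2}\ge e^{-\ell/2}$. If $\eta_*\le1/(24\ell)$, one of our step sizes is within a factor $2$ of $\eta_*$, and (14) gives the theorem. Otherwise $\sqrt{\kappa s\ell^3\bar\Gamma}=\kappa\ell^2\eta_*\ge\kappa\ell/24$. The theorem then follows from $2n\Delta(\theta)\le L(\theta)\le11\kappa\ell n$, which holds by (7). ∎

## Appendix C. Proof of Theorem 2

Work on the event on which Theorem 1 and (6) hold. Let $\Delta_j$ be the value of $\Delta$ after $j$ rounds. This sequence is nonincreasing, and all iterates lie in $\Theta_K$.

By Theorem 1 and the accuracy of the scalar search, there is $A=c\kappa s\ell^3$ such that
$$\Delta_{j+1}\le\Delta_j-\Delta_j^2/A+2K\ell^2/n\qquad\text{whenever }\Delta_j>0.$$
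Suppose that $\Delta_K>2\ell\sqrt{AK/n}$. Then the same holds for every earlier $\Delta_j$, so $\Delta_{j+1}\le\Delta_j-\Delta_j^2/(2A)$. This implies $1/\Delta_{j+1}\ge1/\Delta_j+1/(2A)$, and hence $\Delta_K\le2A/K$.

In either case, $\Delta_K\le2A/K+2\ell\sqrt{AK/n}$. Now apply (6), noting that $K/n\le\sqrt{K/n}$. ∎

## Appendix D. Proof of Theorem 3

**The hub.** Let $d=\lceil2\log_2n\rceil$ and $\omega=\log n$. Let $V$ be the span of $d+1$ coordinate vectors $e_0,\dots,e_d$ of $\mathbb R^n$. Let $\Pi$ project onto $e_1,\dots,e_d$, and let $\Pi'$ project onto half of the coordinates outside $V$. The hub consists of:

- the relevant model, $G_1=\frac n{2d}\Pi+\frac1{8d}\Pi'$;
- the identity;
- the $3d$ matrices $aa^T$, where $a=e_i-\sigma\omega e_0$, $1\le i\le d$ and $\sigma\in\{-1,0,1\}$.

Set $\theta_1^*=8d$ and all other weights to zero. Then $y_1,\dots,y_d$ have variance $1+4n$. With probability tending to one:

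- $n^{1/4}\le|y_i|\le n^{2/3}$ for $1\le i\le d$, and $|y_0|\le\sqrt\omega$;
- the mean square of $y$ is $2+o(1)$ on the range of $\Pi'$, and $1+o(1)$ on the other half.

The rest of the proof is deterministic.

**An accidental fit.** The $2^d\ge n^2$ subset sums of $y_1,\dots,y_d$ lie in an interval of length $n$. By the pigeonhole principle, some nonzero $\sigma\in\{-1,0,1\}^d$ has $|\sum_i\sigma_iy_i|\le2/n$. Put
$$a_i=e_i-\sigma_i\omega e_0,\qquad\nu=\frac{e_0/\omega+\sum_i\sigma_ie_i}{\sqrt{\omega^{-2}+\|\sigma\|^2}} .$$
The unit vector $\nu$ is orthogonal to every $a_i$, and $\langle\nu,y\rangle=o(1)$.

Let $\theta$ minimize $L$ on the face where only the identity and the matrices $a_ia_i^T$ may have nonzero weight. A minimizer exists because $\log\det\Sigma$ tends to infinity with the weights. Write $v\ge1$ for the total noise variance and $t_i$ for the weight of $a_ia_i^T$. The covariance on $V$ is $\Sigma_V=vI+\sum_it_ia_ia_i^T$.

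The contribution of $V$ to $L$ is always nonnegative. It is $o(n)$ at $t_i=y_i^2$ and $v=3/2$, because $y_V-\sum_iy_ia_i$ has norm at most $\sqrt\omega+1$. The other coordinates contribute $(n-d-1)\big(\log v+(3/2+o(1))/v\big)$.

Hence the minimizer has $v=3/2+o(1)$ and $L(\theta)=n(1+\log\frac32)+o(n)$. Since $L(\theta^*)=n(1+\frac12\log2)+o(n)$,
$$\Delta(\theta)=\tfrac14\log\tfrac98+o(1)>0.02 .$$

**The residual is small.** Put $w=\Sigma_V^{-1}y_V$ and $p_i=\langle a_i,w\rangle$. Optimality in $t_i$ gives $p_i^2\le a_i^T\Sigma_V^{-1}a_i$, with equality if $t_i>0$. Thus $p_i^2\le1+\omega^2$ and $t_ip_i^2\le1$.

Write $w=w'+\nu\langle\nu,y\rangle/v$, with $w'$ in the span of the $a_i$. Their Gram matrix is $I+\omega^2\sigma\sigma^T\succeq I$, so $\|w'\|\le\|p\|$. In particular, $\|w\|=O(\log^{3/2}n)$.

Coordinate $i$ of the equation $\Sigma_Vw=y_V$ gives
$$t_ip_i=y_i-vw_i=(1+o(1))\,y_i .$$
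Combined with $t_ip_i^2\le1$, this yields $|p_i|\le2n^{-1/4}$, and so $\|w'\|^2\le4d/\sqrt n$.

It also shows that $t_i>0$. By Cauchy–Schwarz, $p_i^2=a_i^T\Sigma_V^{-1}a_i\ge1/(e_i^T\Sigma_Ve_i)=1/(v+t_i)$. Hence $t_i^2/(v+t_i)\le4y_i^2$, which gives $t_i\le n^2$.

**Every unused model is rejected.** For $G\succeq0$ supported on $V$, the derivative of $L$ in the direction $G$ is
$$\operatorname{tr}(\Sigma_V^{-1}G)-w^TGw\ge\big(\tfrac23-o(1)\big)\,\nu^TG\nu-8d\,\|G\|/\sqrt n .$$
For an unused rank-one model, $\nu^TG\nu\ge1/(d+1)$ and $\|G\|\le1+\omega^2$. So its derivative is positive.

For PTM $1$ we have $\nu^T\Pi\nu=1-o(1)$, and therefore
$$\partial_1L\ge\frac n{2d}\Big(\frac23-o(1)\Big)+\frac n{16d}\Big(\frac23-\frac89-o(1)\Big)>0 .$$
Thus $\theta$ minimizes $L$ on its face, and all partial derivatives leaving the face are strictly positive. By continuity, $\theta$ is a local minimum of $L$ on the orthant. ∎

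## Appendix E. Proof of Theorem 4

**The gradient controls the gap.** Fix $\theta\in\Omega$, and put
$$\rho=\max(1,\|B\|),\qquad\tau=\frac1{8\rho},\qquad\Psi=\sum_i\frac{(b_i-1)^2}{\max(1,b_i)} .$$
By (1), $Z$ is a sum of independent terms $Z_i=b_i(b_i-1)g_i^2-(b_i-1)$. We bound their Laplace transforms, writing $b=b_i$.

If $b\le1$, then $Z_i=(b-1)^2+b(b-1)(g_i^2-1)$. Hence
$$\log\mathbb Ee^{-\tau Z_i}\le-\tau(b-1)^2+2\tau^2(b-1)^2\le-\tfrac34\tau(b-1)^2 .$$
If $b>1$, let $t=2\tau b(b-1)\le(b-1)/4$. Using $\log(1+t)\ge t/(1+t)$,
$$\log\mathbb Ee^{-\tau Z_i}=\tau(b-1)-\tfrac12\log(1+t)\le\tau(b-1)\frac{1+t-b}{1+t}\le-\tfrac34\tau\frac{(b-1)^2}b .$$
So, outside an event of probability $e^{-x}$,
$$Z\ge\Psi/2-8\rho x.\tag{15}$$

Next, $\sum_i(b_i-1-\log b_i)\le\ell\Psi$. This follows from (3) when $b_i\le1$, and from $\log b\ge1-1/b$ otherwise. Also $\|B-I\|_F^2\le\rho\Psi$ and $\|B-I\|\le\rho$. By (2) and (4), outside an event of probability $e^{-x}$,
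$$2n\Delta\le\ell\Psi+2\sqrt{\rho\Psi x}+2\rho x\le2\ell\Psi+3\rho x.$$
With (15), this gives $2n\Delta\le4\ell(Z+9\rho x)$. By the discretization in Appendix A,
$$2n\Delta(\theta)\le4\ell\big(Z(\theta)+10x\rho(\theta)\big)\qquad\text{for all }\theta\in\Omega.\tag{16}$$

**The slack cancels the error term.** Let $\theta$ be $\lambda$-balanced. We have
$$Z=\sum_kr_k\,(1-\theta_k^*/\theta_k).$$
A term with $\theta_k^*\le\theta_k$ is at most $3\lambda$. If $\theta_k^*>\theta_k$, then $\theta_k<\kappa$, so $r_k\ge\lambda$ and the term is at most $-\lambda(\theta_k^*/\theta_k-1)$.

Since every $G_k$ is positive semidefinite, $\rho\le\max(1,\max_k\theta_k^*/\theta_k)$. Therefore
$$Z\le3\lambda M-\lambda(\rho-1).$$
Take $c_0\ge10c_2$, so that $\lambda\ge10x$. Then $\rho$ cancels in (16), leaving $2n\Delta\le16\ell\lambda M$. The regret bound follows from (6).

**Running time.** The iterates of Algorithm 2 have coordinates $\kappa e^{-jh}$ with integers $j\ge0$, so they stay in $\Omega$. Let
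$$J(\theta)=L(\theta)+2\lambda\sum_k\log(\kappa/\theta_k).$$
Then $J\ge L\ge0$, and initially $J=L_0-n$. We show by induction that each step lowers $J$ by at least $\lambda h/2$.

Put $u=\Sigma^{-1/2}y$ and $H=\theta_k\Sigma^{-1/2}G_k\Sigma^{-1/2}$, so that $0\preceq H\preceq I$. In the variable $\log\theta_k$, the first derivative of $J$ is $r_k-2\lambda$. The second derivative is
$$\operatorname{tr}(H-H^2)+u^T(2H^2-H)u\le n+\|u\|^2 .$$
At the start of a step, $\|u\|^2\le J\le L_0-n$. During the step, $\|u\|^2$ grows by a factor of at most $e^h<2$. So the second derivative is at most $2L_0$ throughout.

The initial slope in the direction of the step is at most $-\lambda$. Hence $J$ falls by at least $\lambda h-L_0h^2\ge\lambda h/2$. There are therefore at most $4\max(1,L_0^2/\lambda^2)$ steps.

Finally, $\Sigma(\kappa\mathbf 1)\succeq\Sigma_*$ gives $L_0\le n\ell+\|g\|^2\le6n\ell$ on $\mathcal E$. As $\lambda\ge\ell$, the number of steps is $O(n^2)$. ∎

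## Appendix F. Proof of Theorem 5

Take $c_0\ge100c_2$, so that $C\ge100x$. Fix $\theta$ and put $\Phi=\|B-I\|_F^2$. Every eigenvalue of $B$ has multiplicity at least $C$, so $\max_i(b_i-1)^2\le\Phi/C$.

The coefficients $a_i=b_i(b_i-1)=(b_i-1)+(b_i-1)^2$ therefore satisfy
$$\|a\|_2\le\sqrt\Phi+\Phi/\sqrt C,\qquad\|a\|_\infty\le\sqrt{\Phi/C}+\Phi/C .$$
Apply (2) to (1) and to (4), and use (3). Outside an event of probability $2e^{-x}$,
$$Z\ge0.78\,\Phi-2.2\sqrt{x\Phi}\ge\Phi/2-5x,$$
$$2n\Delta\le\ell\Phi+2.2\sqrt{x\Phi}\le2\ell\Phi+2x .$$
Thus $2n\Delta\le4\ell Z+22\ell x$. By Appendix A, the same holds on all of $\Omega$ with $23$ in place of $22$.

At a point satisfying the hypothesis of the theorem, the choice $\theta'=\theta^*$ gives $Z\le0$. Hence $\Delta\le cM\ell^2/n$, and (6) completes the proof. ∎
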